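\documentclass[oneside]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[One Curvature Determines a Generic Polynomial System]
{One Curvature of One Trajectory Determines a Generic Polynomial System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Sun, Cao and Zhang derived sufficient conditions for the stability of a linear system from the limit of the torsion of its trajectories. We show that, generically, the torsion determines the whole system, even a nonlinear one. Let $f$ be a polynomial vector field of degree at most $d$ on $\R^n$, $n\geq2$, outside a proper algebraic subset of the space of such fields. We prove that
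(1) any single Frenet curvature, given as a function of arc length on an arbitrarily short arc of one trajectory, determines $f$ among all fields of degree at most $d$ on $\R^n$, up to an isometry and a positive constant factor (for $d=1$ the arc must not lie in a hyperplane);
(2) finitely many derivatives of the squared curvature at one point suffice, and they decide the number of asymptotically stable equilibria by polynomial equalities and inequalities.
The main step concerns fields of degree $d\geq2$ with algebraically independent coefficients. For these, the unparametrized image of an arc under any dominant rational map to the plane determines the field, in the same class, up to an affine map and a constant factor.
\end{abstract}

\keywords{polynomial systems, stability, torsion, curvature, identifiability, holomorphic foliations}
\subjclass[2020]{53A04, 93B30, 93D20, 32S65}

\maketitle

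\section{Introduction}

The classical stability tests start from the equations of a system. One may ask instead how much can be learned from the shape of its trajectories, as measured by their curvatures.

Wang et al.\ studied this question for linear systems $\dot r=Ar$. They treated dimensions two and three in \cite{Wang1}, the first curvature in every dimension in \cite{Wang2}, and the torsion $\tau$ in \cite{Wang3}. The last paper proves, for invertible $A$, that the zero solution is stable if $\tau(t)\not\to0$ for a set of initial values of positive measure, and asymptotically stable if $\tau(t)\to+\infty$ on such a set. It proposes other kinds of systems as future work. These conditions involve a limit in infinite time, and they miss an open set of stable matrices (see Subsection \ref{ex1}).

In this paper we consider the polynomial systems
\begin{equation}\label{system}
\dot r(t)=f(r(t)),\qquad f\in\V_{n,d},
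\end{equation}
where $\V_{n,d}$ is the space of polynomial maps $\R^n\to\R^n$ of degree at most $d$. Throughout, we fix $n\geq2$, $d\geq1$ and $1\leq i\leq n-1$. We observe only the $i$th curvature $\kappa_i$. The case $i=2$ is the torsion.

An \emph{arc} of $f$ is a piece $\gamma(s)$, $|s|<\varepsilon$, of a nonconstant trajectory on which $\kappa_i$ is defined, parametrized by arc length in the direction of motion. Thus no information about time is given. We write
\[
J_N(\gamma)=\Big(\frac{d^j\kappa_i^2}{ds^j}(0)\Big)_{0\leq j\leq N}\in\R^{N+1}.
\]
If $\eta$ is an arc of $g$, we call $(f,\gamma)$ and $(g,\eta)$ \emph{congruent} when
\begin{equation}\label{congruent}
\gamma=R\eta+a,\qquad Rg(y)=c\,f(Ry+a)\quad\text{for all }y,
\end{equation}
for some orthogonal matrix $R$, some $a\in\R^n$ and some $c>0$. Congruent pairs have the same curvatures. Our first theorem is the converse.

\begin{thm}\label{main1}
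There are an integer $N$ and a nonzero polynomial $\Delta$ on $\V_{n,d}$, with rational coefficients, having the following property. Suppose that $\Delta(f)\neq0$ and that $\gamma$ is an arc of $f$. If $d=1$, suppose also that $\gamma$ does not lie in a hyperplane. Let $\eta$ be an arc of an arbitrary $g\in\V_{n,d}$.

If $J_N(\gamma)=J_N(\eta)$, and in particular if the two arcs have the same $i$th curvature, then $(f,\gamma)$ and $(g,\eta)$ are congruent.
\end{thm}

For comparison, a general curve in $\R^n$ is determined only by all of its $n-1$ curvatures. Here one of them determines the curve and the entire phase portrait around it, including the equilibria, the periodic orbits and their stability. This gives a finite criterion which is both necessary and sufficient.

\begin{thm}\label{main2}
The polynomial $\Delta$ can be chosen so that the following hold.

$(1)$ For each $m\geq0$ there is a semialgebraic set $\Sigma_m\subseteq\R^{N+1}$ such that, for all $f$ and $\gamma$ as in Theorem \ref{main1}, system \eqref{system} has exactly $m$ asymptotically stable equilibria if and only if $J_N(\gamma)\in\Sigma_m$.

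$(2)$ For almost every $(f,\gamma(0))\in\V_{n,d}\times\R^n$, the integer $N$ in Theorem \ref{main1} can be replaced by
\[
N_0=n\binom{n+d}{d}-\binom n2-1,
\]
and cannot be replaced by $N_0-2$.
\end{thm}

These results apply to the systems $\dot r=Ar$ of \cite{Wang3}. Choose $b$ so that $\Delta(Ax+b)$ is a nonzero polynomial in $A$. If $A$ is invertible, then $Ax$ is a translate of $Ax+b$. Hence, for $A$ outside a proper algebraic set and for every arc not in a hyperplane, the zero solution is asymptotically stable if and only if $J_N(\gamma)\in\Sigma_1$.

For $d\geq2$ we deduce Theorem \ref{main1} from a statement about arbitrary planar images of a trajectory.

\begin{thm}\label{main3}
Suppose that $d\geq2$ and that the coefficients of $f\in\V_{n,d}$ are algebraically independent over $\Q$. Let $g\in\V_{m,d}$ with $m\leq n$. Let $\gamma$ and $\eta$ be regular analytic parametrizations of pieces of nonconstant trajectories of $f$ and $g$. Suppose that
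\[
(u,w)\circ\gamma=(\tilde u,\tilde w)\circ\eta,
\]
where $u,w,\tilde u,\tilde w$ are rational functions defined along the respective curves, and $u,w$ are algebraically independent over $\C$. Then $m=n$, and \eqref{congruent} holds with an invertible real matrix $R$, a vector $a\in\R^n$ and a real number $c\neq0$.
\end{thm}

Recovering a system from observations is a classical subject. Takens \cite{Takens} uses a generic output as a function of time, Bartosiewicz \cite{Bart} uses the field generated by an output and its time derivatives, and \cite{Qiu} treats linear systems with one fully observed trajectory. In our problem the output is prescribed and the time is unknown. We replace time by a curvature, as in the signature curves of Calabi et al.\ \cite{Calabi}.

The closest algebraic results are those of Coutinho and Pereira \cite{CP}, Pereira \cite{Pereira} and Jaoui \cite{Jaoui} on generic foliations and vector fields. Jaoui proves that a field as in Theorem \ref{main3} is strongly minimal. It follows that the time derivatives of a nonconstant rational output determine a general state of the known field up to finitely many choices. We need to allow an arbitrary rational change of time, to remove the finite ambiguity, and to compare $f$ with fields that are not generic. Propositions \ref{subfield} and \ref{affine} do this. The former rests on a trace argument at the complex equilibria.

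Section \ref{prelim} collects the tools. Section \ref{linear} treats linear systems, where Ax's theorem recovers the time. Section \ref{nonlinear} proves Theorem \ref{main3}, and Section \ref{proofs} proves Theorems \ref{main1} and \ref{main2}. Examples and open questions follow in Sections \ref{examples} and \ref{conclusion}.

\section{Preliminaries}\label{prelim}

We write $\V=\V_{n,d}$ and $\partial_f=\sum_jf_j\,\partial/\partial x_j$. The form $\langle a,b\rangle=\sum_j a_jb_j$ is extended bilinearly to $\C^n$, and $e_1,\dots,e_n$ is the standard basis.

\begin{defn}
A field $f\in\V$ is \emph{very general} if its $\dim\V$ coefficients are algebraically independent over $\Q$.
\end{defn}

Very general fields are dense in $\V$. They belong to every constructible subset of $\V\otimes\C$ that is defined over $\Q$ and has nonempty interior.

\subsection{Curvatures of Trajectories}

Let $V_k(t)$ be the $k$-dimensional volume spanned by $\dot r(t),\dots,r^{(k)}(t)$, with $V_0=1$.

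\begin{prop}[\cite{Gluck}]
The $i$th curvature is defined where $V_i>0$, and there $\kappa_i=V_{i-1}V_{i+1}/(V_1V_i^2)$.
\end{prop}

Let $D_k=D_k^f$ be the Gram determinant of $f,\partial_ff,\dots,\partial_f^{k-1}f$, with $D_0=1$. It is a polynomial in $x$, and $V_k^2(t)=D_k(r(t))$. Put
\[
u_f=\frac{D_{i-1}D_{i+1}}{D_1D_i^2},\qquad w_f=\frac{(\partial_fu_f)^2}{D_1}.
\]
Along an arc $\gamma$ of $f$ we have
\begin{equation}\label{signature}
u_f\circ\gamma=\kappa_i^2,\qquad w_f\circ\gamma=\Big(\frac{d\kappa_i^2}{ds}\Big)^2 .
\end{equation}

\begin{lem}\label{independent}
If $f$ is very general, then $D_1,\dots,D_n$ are nonzero, and $u_f,w_f$ are algebraically independent over $\C$.
\end{lem}

\begin{proof}
The conditions $D_k\neq0$ and $du_f\wedge dw_f\neq0$ are Zariski open over $\Q$, so one example suffices. Take $f(x)=(\lambda_1x_1,\dots,\lambda_nx_n)$ with $\lambda_1>\dots>\lambda_n>0$, and $r(0)=(1,\dots,1)$. By the Cauchy--Binet formula, as in \cite[Section 3]{Wang3}, $V_k$ grows like $\e^{(\lambda_1+\dots+\lambda_k)t}$. Thus $s$ grows like $\e^{\lambda_1t}$, while $1/\kappa_i$ grows like $\e^{(\lambda_1+\lambda_i-\lambda_{i+1})t}$, which is faster.

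The functions $u_f$ and $w_f$ are homogeneous of degrees $-2$ and $-6$. If they were algebraically dependent, a homogeneous part of the relation would show that $w_f/u_f^3$ is constant. Along the trajectory this quotient equals $4(d\kappa_i^{-1}/ds)^2$. So $1/\kappa_i$ would grow at most linearly in $s$, a contradiction.
\end{proof}

\subsection{Ax's Theorem}

\begin{prop}[\cite{Ax}]\label{ax}
Let $y_1,\dots,y_k$, $k\geq1$, be germs of holomorphic functions of one variable, no nontrivial $\Q$-linear combination of which is constant. Then $\C(y_1,\dots,y_k,\e^{y_1},\dots,\e^{y_k})$ has transcendence degree at least $k+1$ over $\C$.
\end{prop}

\subsection{Singular Points and Invariant Varieties}

Write $\PP^n=\C^n\cup H$ for complex projective space, where $H$ is the hyperplane at infinity. For $\ell\in\{1,x_1,\dots,x_n\}$, let $X_\ell$ be the chart whose coordinates are the quotients by $\ell$ of the other members of this set. The vector field
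\[
\xi_\ell=\ell^{1-d}\partial_f
\]
is polynomial on $X_\ell$ and tangent to $H$. For example, in the coordinates $c_1=1/x_1$ and $c_j=x_j/x_1$ $(j\geq2)$ we have
\begin{equation}\label{chart}
\xi_{x_1}c_1=-c_1f_1^*,\qquad \xi_{x_1}c_j=f_j^*-c_jf_1^*,\qquad\text{where } f_j^*=f_j/x_1^d .
\end{equation}

A \emph{singular point} is a zero of some $\xi_\ell$. Its \emph{eigenvalues} are those of the linear part of $\xi_\ell$, where we take $\ell=1$ on $\C^n$ and $\ell=x_1$ on $H\cap X_{x_1}$. A subvariety is \emph{invariant} if its ideal in each chart is stable under $\xi_\ell$, or equivalently if the local flows preserve it. Closures, intersections, irreducible components and singular loci of invariant varieties are invariant.

Let $\mathcal O_q$ be the local ring of $\PP^n$ at $q$, and $\hat{\mathcal O}_q$ its completion.

\begin{prop}[Poincar\'e; see \cite{IY}]\label{poincare}
If the eigenvalues $\lambda_1,\dots,\lambda_n$ at a singular point $q$ are linearly independent over $\Q$, then $\hat{\mathcal O}_q=\C[[z_1,\dots,z_n]]$ with $\xi_\ell z_j=\lambda_jz_j$.
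\end{prop}

In this situation the monomials in $z$ are eigenvectors with distinct eigenvalues. So the $z_j$ are unique up to constant factors. Also, \emph{every invariant ideal of $\hat{\mathcal O}_q$ is generated by monomials}: this is clear modulo each power of the maximal ideal, and ideals of $\hat{\mathcal O}_q$ are closed. The $n$ formal coordinate axes are the \emph{separatrices} at $q$. If $q\in H$, then $H$ is a coordinate hyperplane, and exactly one separatrix is transverse to it.

\begin{prop}[cf.\ \cite{CP}]\label{bott}
Every nonempty invariant closed subvariety $Y\subsetneq\PP^n$ contains a singular point.
\end{prop}

\begin{proof}
We may take $Y$ minimal, hence smooth and irreducible. Suppose it contains no singular point. Then $\dim Y>0$, and the $\xi_\ell$ define a nonsingular foliation of $Y$ by curves. The Lie derivative is a holomorphic partial connection along this foliation on the normal bundle $\mathcal N$ of $Y$. By Bott's vanishing theorem \cite{BB}, a line bundle with such a connection satisfies $c_1^{\dim Y}=0$. But $\det\mathcal N$ is ample, because $\mathcal N$ is a quotient of $T\PP^n|_Y$.
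\end{proof}

\section{Linear Systems}\label{linear}

In this section $d=1$. We first show that the curvature recovers the time parameter.

\begin{lem}\label{clock}
Let $\gamma$ and $\eta$ be arcs of $Ax+b$ and $By+b'$ with the same $i$th curvature. Let $t(s)$ and $\tilde t(s)$ be their time parameters, with $t(0)=\tilde t(0)=0$. If the two functions in \eqref{signature} are algebraically independent over $\C$, then $\tilde t/t$ is a positive constant.
\end{lem}

\begin{proof}
Let $\alpha_1,\dots,\alpha_p$ and $\beta_1,\dots,\beta_q$ be $\mathbb Z$-bases of the additive groups generated by the eigenvalues of $A$ and of $B$. The coordinates of $\gamma$ and of $\eta$ lie respectively in the fields of germs
\[
E=\C(t,\e^{\alpha_1t},\dots,\e^{\alpha_pt}),\qquad
\tilde E=\C(\tilde t,\e^{\beta_1\tilde t},\dots,\e^{\beta_q\tilde t}).
\]
Both fields contain the two functions in \eqref{signature}. Hence $p,q\geq1$, and the compositum has transcendence degree at most $(p+1)+(q+1)-2=p+q$.

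By Proposition \ref{ax}, some nontrivial rational combination of the $\alpha_jt$ and $\beta_k\tilde t$ is constant. Thus $\alpha t+\beta\tilde t=0$ with $(\alpha,\beta)\neq(0,0)$. Since $t$ and $\tilde t$ are both strictly increasing, the lemma follows.
\end{proof}

\begin{prop}\label{linearcase}
Let $f=Ax+b$ be very general, and let $\gamma$ be an arc of $f$ not lying in a hyperplane. If an arc $\eta$ of $g\in\V_{n,1}$ has the same $i$th curvature, then $(f,\gamma)$ and $(g,\eta)$ are congruent.
\end{prop}

\begin{proof}
The eigenvalues $\lambda_j$ of $A$ are algebraically independent over $\Q$. The velocity along $\gamma$ is $v(t)=\sum_j\e^{\lambda_jt}v_j$ with $Av_j=\lambda_jv_j$. The vectors $v(t)$ span $\R^n$, so the $v_j$ form a basis of $\C^n$. Moreover, $\langle v_j,v_k\rangle\neq0$ for all $j,k$. Indeed, this is a constructible condition on $A$ over $\Q$, and it holds near any matrix with simple spectrum whose eigenvectors have positive entries.

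The functions $\e^{\lambda_jt}$ are algebraically independent, so $\gamma$ is Zariski dense in $\C^n$. By Lemmas \ref{independent} and \ref{clock}, after multiplying $g=By+b'$ by a positive constant we have $\tilde t=t$. The two speeds are then equal. If $\tilde v(t)$ is the velocity along $\eta$, this says that
\begin{equation}\label{speed}
\sum_{j,k}\langle v_j,v_k\rangle\,\e^{(\lambda_j+\lambda_k)t}=\langle\tilde v(t),\tilde v(t)\rangle .
\end{equation}

The left side has $n(n+1)/2$ distinct exponents. Every exponent on the right is a sum of two eigenvalues of $B$. Hence $B$ has $n$ distinct eigenvalues $\mu_j$, and the sets $\{\lambda_j+\lambda_k\}$ and $\{\mu_j+\mu_k\}$ coincide. The number $2\lambda_j$ is not the midpoint of two distinct members of this set, whereas $\mu_j+\mu_k$ is such a midpoint for $j\neq k$. So $\mu_j=\lambda_j$ after renumbering.

Write $\tilde v(t)=\sum_j\e^{\lambda_jt}\tilde v_j$. By \eqref{speed}, $\langle\tilde v_j,\tilde v_k\rangle=\langle v_j,v_k\rangle$. Thus the $\tilde v_j$ form a basis, and $R\tilde v_j=v_j$ defines a complex orthogonal matrix. It is real, since $R\tilde v(t)=v(t)$ and the real vectors $\tilde v(t)$ span. Integration gives $\gamma=R\eta+a$. The identity $Rg(y)=f(Ry+a)$ holds on $\eta$, which is Zariski dense, so it holds everywhere.
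\end{proof}

\section{Nonlinear Systems}\label{nonlinear}

In this section $d\geq2$ and $f$ is very general. We put $L=\C(x_1,\dots,x_n)$. Our main task is the following result.

\begin{prop}\label{subfield}
Let $\C\subseteq K\subseteq L$ be a field of transcendence degree at least $2$ over $\C$. If $K$ is stable under $\theta=h^{-1}\partial_f$ for some $h\in L^\times$, then $K=L$.
\end{prop}

\subsection{The Singular Points}

Let $F$ be the homogeneous part of $f$ of degree $d$, and put $\delta=1+d+\dots+d^{n-1}$.

\begin{lem}\label{count}
$(1)$ The field $f$ has $d^n$ zeros in $\C^n$. No nonzero polynomial of degree less than $d$ vanishes at all of them.

$(2)$ There are $\delta$ singular points on $H$. They are the directions of the nonzero solutions of $F(q)=q$, and $\sum_{F(q)=q}q_1^{d-1}\neq0$.
\end{lem}

\begin{proof}
By \eqref{chart}, a direction $q$ is singular if and only if $F(q)\in\C q$. When $F$ has no nontrivial zero, $q$ can be scaled in exactly $d-1$ ways so that $F(q)=q$.

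Consider the field with components $x_j^d-1$. Its zeros are simple and form a grid, so (1) holds. Its part $F$ has no nontrivial zero. The equation $F(q)=q$ has $d^n$ simple solutions, and the sum in (2) equals $(d-1)d^{n-1}$. By the implicit function theorem and B\'ezout's theorem, (1) and (2) persist under small complex perturbations. They are constructible conditions over $\Q$, so they hold for $f$.
\end{proof}

Let $\mathcal A$ be the group of field automorphisms of $\C$ fixing the coefficients of $f$. It permutes the invariant varieties, the singular points, the eigenvalues and the corresponding separatrices.

\begin{lem}\label{eigen}
$(1)$ All singular points on $H$ lie in $X_{x_1}$.

$(2)$ If $p$ is a zero of $f$ and $q\neq p$ is any singular point, then the $2n$ eigenvalues at $p$ and $q$ are algebraically independent over $\Q$.

$(3)$ The group $\mathcal A$ is transitive on the $nd^n$ separatrices at the zeros of $f$, and on the singular points in $H$. The stabilizer of a singular point in $H$ induces all permutations of the $n-1$ eigenvalues tangent to $H$.
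\end{lem}

\begin{proof}
We use the following count. Suppose that an affine change of coordinates, rational over $\Q$ in $k$ complex parameters, carries $f$ to a field $\tilde f$ in a linear subspace $W\subset\V\otimes\C$ of codimension $k$ defined over $\Q$. The parameters and the coordinates of $\tilde f$ in $W$ are $\dim\V$ numbers, and they generate a field containing the coefficients of $f$. So they are algebraically independent.

(a) Let $p$ be a zero of $f$. Translate it to $0$, with $W=\{\tilde f(0)=0\}$ and $k=n$. The entries of the Jacobian matrix at $p$ are among the coordinates on $W$.

(b) Let $q$ be a singular direction, scaled so that $q_j=1$ for some $j$. Replace the basis vector $e_j$ by $q$, with $W=\{\tilde F(e_j)\in\C e_j\}$ and $k=n-1$. The other entries of $q$ are then transcendental, hence nonzero. This proves (1), and we may take $j=1$. Let $\mu$ be the coefficient of $x_1^d$ in $\tilde F_1$. For $a,b\geq2$, let $B_{ab}$ be the coefficient of $x_1^{d-1}x_b$ in $\tilde F_a$. These are among the coordinates on $W$. By \eqref{chart}, the transverse eigenvalue is $-\mu$, and the tangent eigenvalues are those of $B-\mu I$.

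Performing (a) and (b) together proves (2) for $q\in H$, because $d\geq2$ and a translation does not change the eigenvalues on $H$.

If $q\in\C^n$, move $p$ to $0$ and $q$ to $e_1$, with $W=\{\tilde f(0)=\tilde f(e_1)=0\}$ and $k=2n$. It suffices to show that on $W$ the characteristic polynomials at $0$ and $e_1$ can be prescribed arbitrarily. Let $A$ and $-A'$ be companion matrices, both with first column $e_2$. Define $C$ by $Ce_1=-Ae_1$ and $Ce_j=(A'-A)e_j$ for $j\geq2$. Then $Ax+x_1Cx$ lies in $W$, and its Jacobian matrices at $0$ and $e_1$ are $A$ and $A'$. This proves (2).

Finally, apply (a) to two zeros, or (b) to two singular directions. Matching the two algebraically independent tuples gives a field isomorphism which fixes the coefficients of $f$ and sends one point to the other. The characteristic polynomial of a matrix with independent entries has the full symmetric Galois group. So the isomorphism extends to match the eigenvalues of the Jacobian matrix, or of $B$, in any prescribed order. All these numbers are algebraic over the coefficients of $f$, so it extends further to an element of $\mathcal A$. This proves (3).
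\end{proof}

In particular, Proposition \ref{poincare} applies at every singular point.

\subsection{Absence of Invariant Varieties}

The next statement also follows from \cite[Theorem A]{Jaoui}. We give a direct proof, which uses the symmetry of the eigenvalues in the manner of \cite{CP}.

\begin{prop}\label{dense}
The only irreducible invariant subvarieties of $\C^n$ are $\C^n$ and the zeros of $f$.
\end{prop}

\begin{proof}
We first exclude curves. The closure of an invariant curve in $\C^n$ meets $H$ in a finite invariant set, hence in singular points. Its ideal in $\hat{\mathcal O}_q$ at a singular point $q$ is monomial, so its branches there are separatrices. Therefore each irreducible invariant curve is the Zariski closure of a separatrix transverse to $H$, and there are at most $\delta$ such curves.

Suppose that their union is nonempty. It is stable under $\mathcal A$, and smooth away from the singular points. Let $\Gamma$ be the normalization of its closure. By Lemma \ref{eigen}(3), $\Gamma$ has exactly $\delta$ points over $H$, and it has either $nd^n$ points or no points over the zeros of $f$.

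Let $dt$ be the rational $1$-form on $\Gamma$ with $dt(\partial_f)=1$. It has a simple pole at each point over a zero of $f$. Over $H$, \eqref{chart} gives $dt=-c_1^{d-2}dc_1/f_1^*$, which has order $d-2$. There are no other zeros or poles.

In the first case $(d-2)\delta-nd^n=\deg K_\Gamma\geq-2\delta$, since $\Gamma$ has at most $\delta$ components. This gives $nd^n\leq d+d^2+\dots+d^n$, which is false. In the second case $x_1^{d-1}dt$ has poles only over $H$. Its residue in the direction $q$, scaled so that $F(q)=q$, is $-q_1^{d-1}$. The residue theorem now contradicts Lemma \ref{count}(2). So there are no invariant curves.

Next let $Y\subsetneq\C^n$ be irreducible, invariant and of positive dimension. By Proposition \ref{bott}, $\overline Y\cap H$ contains a singular point $q$. Number the linearizing coordinates so that $H=\{z_1=0\}$. The ideal of $\overline Y$ in $\hat{\mathcal O}_q$ is monomial. It contains no power of $z_1$, because $\overline Y\not\subseteq H$. Hence it vanishes on the $z_1$-axis.

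Let $\mathfrak p\subset\mathcal O_q$ be the prime ideal of all functions vanishing on this axis. It defines an invariant variety $Y'\subseteq Y$ with $\C(Y')\subseteq\C((z_1))$. By the Jacobian criterion, the differentials of the elements of $\mathfrak p$, evaluated along the axis, span a space of dimension $n-\dim Y'$ over $\C((z_1))$. We can compute this span from monomial generators of $\mathfrak p\hat{\mathcal O}_q$. It therefore has a basis $\{dz_j\}_{j\in J}$ with $J\subseteq\{2,\dots,n\}$.

The stabilizer of $q$ in $\mathcal A$ preserves $\mathfrak p$, and hence $J$. By Lemma \ref{eigen}(3), $J$ is empty or equals $\{2,\dots,n\}$. Thus $\dim Y'$ is $n$ or $1$, and both are impossible.
\end{proof}

Consequently $\partial_fa\neq0$ for every nonconstant $a\in L$, since otherwise the level sets of $a$ would give invariant hypersurfaces.

\subsection{The Extension $L/K$ Is Finite}

The idea of the next proof, to study an invariant form in linearizing coordinates, comes from \cite{Pereira}.

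\begin{lem}\label{finite}
Under the assumptions of Proposition \ref{subfield}, the extension $L/K$ is finite.
\end{lem}

\begin{proof}
Let $a_1,\dots,a_m$ be a transcendence basis of $K$, where $m\geq2$. We must show that $m=n$. Write $\iota$ for contraction and $\mathcal L$ for the Lie derivative, and put
\[
\omega=\iota_\theta(da_1\wedge\dots\wedge da_m)\neq0 .
\]
Since $\theta a_j\in K$, each $d(\theta a_j)$ is a combination of $da_1,\dots,da_m$. Hence $\mathcal L_\theta\omega\in L\omega$. Also $\iota_\theta\omega=0$, so Cartan's formula gives $\mathcal L_f\omega=h\mathcal L_\theta\omega$. Thus
\[
\iota_f\omega=0,\qquad \mathcal L_f\omega=b\,\omega\quad\text{for some }b\in L .
\]
These properties survive multiplication of $\omega$ by a nonzero rational function. So we may assume that the coefficients of $\omega$ are polynomials without a common factor. Then $b$ is a polynomial, and the ideal $I$ generated by the coefficients is stable under $\partial_f$. By Proposition \ref{dense}, the zero set of $I$ is finite.

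Take linearizing coordinates $z$ at a zero $p$ of $f$, with eigenvalues $\lambda$. There is a formal series $\varphi$ with $\partial_f\varphi=b-b(p)$. The form $\omega'=\e^{-\varphi}\omega$ satisfies $\mathcal L_f\omega'=b(p)\omega'$. Now $z^\beta dz_J$ is an eigenvector of $\mathcal L_f$ with eigenvalue $\langle\lambda,\beta+1_J\rangle$, where $1_J$ is the indicator vector of $J$. Therefore there is one multi-index $\alpha$, with support $S$, such that
\[
\omega'=\sum_{J\subseteq S,\ |J|=m-1}b_J\,z^{\alpha-1_J}\,dz_J,\qquad b_J\in\C .
\]
If $|S|=m-1$, the sum has one term, which contradicts $\iota_f\omega'=0$. So $|S|\geq m$, and all the monomials $z^{\alpha-1_J}$ are nonconstant.

Those with $b_J\neq0$ generate $I\hat{\mathcal O}_p$, which contains a power of each $z_j$. So for each $j$ one of them is a positive power of $z_j$. It follows that $S=\{1,\dots,n\}$ and $m-1\geq n-1$.
\end{proof}

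\subsection{Traces}

For polynomials $P$ of degree less than $d$, the forms $P\,dt$ along the trajectories are regular on all of $\PP^n$. The next lemma says that pullback and trace preserve this regularity. The behaviour under pullback is familiar from the birational theory of foliations \cite{Brunella}.

\begin{lem}\label{trace}
Let $g$ be a polynomial vector field of degree at most $d$ in $y=(y_1,\dots,y_n)$. Let $M$ be a finite extension of $\C(y)$, and extend $\partial_g$ to $M$. Suppose that a $\C$-embedding $\sigma:L\to M$ and an element $\rho\in M^\times$ satisfy
\begin{equation}\label{intertwine}
\partial_g(\sigma a)=\rho\,\sigma(\partial_fa)\qquad(a\in L).
\end{equation}
If $P\in\C[x]$ has degree less than $d$, then $\Tr_{M/\C(y)}(\rho\,\sigma P)$ is a polynomial of degree less than $d$.
\end{lem}

\begin{proof}
Identify $L$ with $\sigma L$. Then $M/L$ is finite, and $\partial_g=\rho\,\partial_f$ on $M$. Let $E$ be a prime divisor of the projective space of $y$. Put $\ell'=y_1$ if $E$ is the hyperplane at infinity, and $\ell'=1$ otherwise. We must show that $\Tr(\ell'^{\,1-d}\rho P)$ has no pole along $E$.

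Let $\nu:M^\times\to\mathbb Z$ be a normalized valuation over $E$, with ring $\mathfrak o$, maximal ideal $\mathfrak m=(\pi)$ and ramification index $k$. Choose $\ell\in\{1,x_1,\dots,x_n\}$ with $\nu(\ell)$ least, so that $\C[X_\ell]\subseteq\mathfrak o$. Put $\xi=\xi_\ell$. We claim that
\begin{equation}\label{nonvanishing}
\nu(\xi a)\leq0\quad\text{for some }a\in\mathfrak o .
\end{equation}

Suppose instead that $\xi\mathfrak o\subseteq\mathfrak m$. Then the prime ideal $\mathfrak m\cap\C[X_\ell]$ contains the components of $\xi$, so it is the ideal of a singular point $q$. The derivation $\xi$ preserves each $\mathfrak m^j$. It acts on $\mathfrak m^j/\mathfrak m^{j+1}$ as multiplication by $j\chi$, where $\chi$ is the residue class of $\xi\pi/\pi$. By continuity, the map $\hat{\mathcal O}_q\to\hat{\mathfrak o}$ commutes with $\xi$. If a linearizing coordinate has a nonzero image of order $j\geq1$, its eigenvalue must therefore be $j\chi$.

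Since the eigenvalues are linearly independent over $\Q$, only one coordinate can have a nonzero image. Every element of $\mathcal O_q$ thus maps to a power series over $\C$ in that image. So the residue field of $\nu|_L$ is $\C$. The residue field of $\nu$ is algebraic over it, but contains $\C(E)$, which has transcendence degree $n-1\geq1$. This contradiction proves \eqref{nonvanishing}.

The field $\xi'=\ell'^{\,1-d}\partial_g$ is regular along $E$. At a general point of the divisor $\nu$, the covering defined by $M$ has the form $(w_1,\dots,w_n)\mapsto(w_1^k,w_2,\dots,w_n)$ in local analytic coordinates. Hence $\nu(\xi'a)\geq1-k$ for all $a\in\mathfrak o$. We have $\xi'=\phi\,\xi$ with $\phi=\ell'^{\,1-d}\rho\,\ell^{d-1}$, so \eqref{nonvanishing} gives $\nu(\phi)\geq1-k$. Since $P/\ell^{d-1}\in\C[X_\ell]$, we obtain
\[
\nu(\ell'^{\,1-d}\rho P)/k>-1 .
\]
This holds for every $\nu$ over $E$. So all conjugates of $\ell'^{\,1-d}\rho P$ have order greater than $-1$ along $E$, and so does their sum. The order of the trace is an integer, hence nonnegative.
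\end{proof}

\subsection{Proof of Proposition \ref{subfield}}

By Lemma \ref{finite}, $L/K$ has a finite Galois closure $M$, with group $G$. Since $\theta$ preserves $K$, its unique extension to $M$ commutes with $G$. Hence each $\sigma\in G$ satisfies \eqref{intertwine} with $g=f$ and $\rho_\sigma=h/\sigma h$. For a polynomial $P$ of degree less than $d$, define
\begin{equation}\label{sharp}
P^\sharp=\sum_{\sigma\in G}\rho_\sigma\,\sigma P=h\Tr_{M/K}(P/h)\in hK\subseteq L .
\end{equation}
Applying $\Tr_{M/L}$ and Lemma \ref{trace}, we see that $P^\sharp$ is a polynomial of degree less than $d$. We shall compute its values at the zeros of $f$.

Let $p$ be a zero, with eigenvalues $\lambda_1,\dots,\lambda_n$. By Proposition \ref{dense}, the first separatrix at $p$ is Zariski dense. Restriction to it is therefore an embedding $L\to\C((\zeta))$. Extend it to an embedding $\epsilon:M\to\C((\zeta^{1/k}))$ for some $k$. Then
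\[
\epsilon(\partial_fa)=\lambda_1\zeta\frac{d}{d\zeta}\,\epsilon(a)\qquad(a\in M),
\]
since this holds on $L$ and $M/L$ is algebraic. In particular, for $a\in M^\times$,
\begin{equation}\label{logder}
\epsilon(\partial_fa/a)=\lambda_1\operatorname{ord}\epsilon(a)+o(1),\qquad \operatorname{ord}\epsilon(a)\in\Q,
\end{equation}
where $o(1)$ denotes terms of positive order in $\zeta$.

For $\sigma\in G$, the series $\epsilon(\sigma x_j)$ define a formal curve in $\PP^n$. Let $q$ be its point at $\zeta=0$. We identify $q$ by comparing, modulo $\Q$, an index of Camacho--Sad type \cite{CS}.

\begin{lem}\label{centre}
We have $q=p$ and $\epsilon(\rho_\sigma)=1+o(1)$.
\end{lem}

\begin{proof}
Choose a chart $X_\ell$ containing $q$, with coordinates $c_1,\dots,c_n$. Take $\ell=1$ if $q\in\C^n$, and $\ell=x_1$ if $q$ is a singular point on $H$. With $\xi=\xi_\ell$ and $\phi=\rho_\sigma(\sigma\ell)^{d-1}$ we have
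\begin{equation}\label{phi}
\partial_f(\sigma a)=\phi\,\sigma(\xi a)\qquad(a\in L).
\end{equation}
Let $\Omega=d(\sigma c_1)\wedge\dots\wedge d(\sigma c_n)$. By Cartan's formula and \eqref{phi},
\[
\mathcal L_{\partial_f}(\phi^{-1}\Omega)=\mathcal L_{\phi^{-1}\partial_f}\Omega=\sigma(\dv\xi)\,\Omega,
\]
where $\dv\xi$ is computed in the chart. Write $\phi^{-1}\Omega=v\,dx_1\wedge\dots\wedge dx_n$ with $v\in M^\times$. Then
\begin{equation}\label{divergence}
\phi\,\sigma(\dv\xi)-\dv f=\partial_fv/v .
\end{equation}

Suppose that $q$ is not singular. Choose $a\in\mathcal O_q$ with $a(q)=0$ and $(\xi a)(q)\neq0$. Then \eqref{phi} gives $\epsilon(\phi)=o(1)$. Applying $\epsilon$ to \eqref{divergence} and using \eqref{logder}, we get $\sum_j\lambda_j\in\Q\lambda_1$. This contradicts Lemma \ref{eigen}(2).

So $q$ is singular. Let $\mu_1,\dots,\mu_n$ be its eigenvalues. The map $\epsilon\sigma$ extends by continuity to $\hat{\mathcal O}_q$, and so does the image under $\epsilon$ of \eqref{phi}. Some linearizing coordinate $z_l$ has a nonzero image, of order $\beta\in\Q_{>0}$. Taking $a=z_l$ gives
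\[
\epsilon(\phi)=\beta\lambda_1/\mu_l+o(1).
\]
The constant terms in \eqref{divergence} now show that
\[
\beta\,\frac{\mu_1+\dots+\mu_n}{\mu_l}-\frac{\lambda_1+\dots+\lambda_n}{\lambda_1}\in\Q .
\]
By Lemma \ref{eigen}(2), this is possible only if $q=p$, $\mu_l=\lambda_1$ and $\beta=1$. Then $\ell=1$, so $\epsilon(\rho_\sigma)=\epsilon(\phi)=1+o(1)$.
\end{proof}

Apply $\epsilon$ to \eqref{sharp} and take constant terms. Lemma \ref{centre} gives $P^\sharp(p)=|G|\,P(p)$. This holds at every zero $p$ of $f$, so $P^\sharp=|G|\,P$ by Lemma \ref{count}(1). Hence every polynomial of degree less than $d$ lies in $hK$. Since $d\geq2$, both $1$ and $x_j$ lie in $hK$, and their quotient $x_j$ lies in $K$. Thus $K=L$. \qed

\subsection{Proof of Theorem \ref{main3}}

We first show that the degree bound forces a rational map between two systems to be affine.

\begin{prop}\label{affine}
In Lemma \ref{trace}, suppose that $M=\C(y)$. Then $\rho$ is constant, and $\sigma x=Ry+a$ with $R\in\mathrm{GL}_n(\C)$ and $a\in\C^n$.
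\end{prop}

\begin{proof}
Write $\sigma x_j=a_j/a_0$, where the polynomials $a_0,\dots,a_n$ have no common factor. Put $b=\rho\,a_0^{1-d}$. Lemma \ref{trace}, with $P=1$ and $P=x_j^{d-1}$, shows that $b\,a_j^{d-1}$ is a polynomial of degree at most $d-1$ for $0\leq j\leq n$. The denominator of $b$ divides every $a_j^{d-1}$, so $b$ is a polynomial. Some $a_j$ is nonconstant. Hence $b$ is constant, and every $a_j$ has degree at most one. As $\sigma$ is injective, $a_0,\dots,a_n$ form a basis of the polynomials of degree at most one.

Suppose that $a_0$ is nonconstant. Then $1/a_0=\sigma P_0$ and $y_j/a_0=\sigma P_j$ for polynomials $P_j$ of degree at most one, with $P_0$ nonconstant. By \eqref{intertwine},
\[
\sigma(\partial_fP_0)=-\sigma(P_0)\,\frac{\partial_ga_0}{b\,a_0^d}.
\]
Since $\deg\partial_ga_0\leq d$, the last fraction is a polynomial in $\sigma P_0,\dots,\sigma P_n$. So $P_0$ divides $\partial_fP_0$, and the hyperplane $P_0=0$ is invariant. This contradicts Proposition \ref{dense}. Thus $a_0$ is constant, and the proposition follows.
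\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
The complex polynomials vanishing on $\gamma$ form an invariant prime ideal, which is zero by Proposition \ref{dense}. So composition with $\gamma$ embeds $L$ in the field of meromorphic germs in the parameter. Under this embedding, $\theta=(\partial_fu)^{-1}\partial_f$ becomes $d/dU$, where $U=u\circ\gamma$.

The field $\C(u,w,\theta w,\theta^2w,\dots)$ is stable under $\theta$. By Proposition \ref{subfield} it equals $L$. Thus the coordinates of $\gamma$ are rational functions of $U$, of $W=w\circ\gamma$, and of the derivatives of $W$ with respect to $U$.

The field $\C(\eta_1,\dots,\eta_m)$ contains $U$ and $W$. It is stable under $d/dU$, since $d\eta_j/dU=g_j(\eta)/(\partial_g\tilde u)(\eta)$. Hence it contains the coordinates of $\gamma$. It follows that $m=n$ and that the $\eta_j$ are algebraically independent.

We obtain an embedding $\sigma:L\to\C(y)$ with $(\sigma a)\circ\eta=a\circ\gamma$. It satisfies \eqref{intertwine} with $\rho=\partial_g\tilde u/\sigma(\partial_fu)$. Proposition \ref{affine} gives \eqref{congruent} with $c=\rho$. Taking imaginary parts in $\gamma=R\eta+a$ and using the independence of the $\eta_j$, we see that $R$ and $a$ are real. Then $c$ is real as well.
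\end{proof}

\section{Relationship Between One Curvature and the System}\label{proofs}

\subsection{Proof of Theorem \ref{main1}}

We first suppose that $f$ is very general and that $\gamma$ and $\eta$ have the same $i$th curvature. For $d=1$, congruence is Proposition \ref{linearcase}.

For $d\geq2$, apply Theorem \ref{main3} to $(u_f,w_f)$ and $(u_g,w_g)$, using \eqref{signature} and Lemma \ref{independent}. We get \eqref{congruent} with $R$ invertible. Both arcs follow the direction of motion, so $c>0$. Both have unit speed, so $\langle R^{-1}f,R^{-1}f\rangle=\langle f,f\rangle$ along $\gamma$. By Zariski density this holds on $\C^n$. The Jacobian matrix of $f$ is invertible at its zeros, so $f(\C^n)$ has nonempty interior. Hence $R$ is orthogonal, and the pairs are congruent.

Next we pass to finitely many derivatives. Let $\mathcal U=\{(f,x)\in\V\times\R^n: D_i^f(x)\neq0\}$. Regard the coefficients of $f$ as variables, and put
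\[
\mathcal R=\R\big[f,x,(D_1D_i)^{-1}\big][\alpha]\big/(\alpha^2D_1-1).
\]
With $\alpha=D_1^{-1/2}$, the elements of $\mathcal R$ are analytic functions on $\mathcal U$. The derivation $\alpha\partial_f$ preserves $\mathcal R$ and is differentiation by arc length. Put $U_j=(\alpha\partial_f)^ju_f$. Then $J_N(\gamma)=(U_j(f,\gamma(0)))_{j\leq N}$.

The ring $\mathcal R\otimes_\R\mathcal R$ is Noetherian. So there is an $N$ such that the elements $U_j\otimes1-1\otimes U_j$ with $j\leq N$ generate the same ideal as those with all $j$. By analyticity, any two arcs of fields in $\V$ with the same $J_N$ have the same $i$th curvature.

Finally we pass from very general fields to a Zariski open set. Call $f$ \emph{good} if its real zeros are hyperbolic and the following holds. Whenever $(f,x),(g,y)\in\mathcal U$ satisfy $U_j(f,x)=U_j(g,y)$ for $j\leq N$, with $D_n^f(x)\neq0$ in the case $d=1$, there are an orthogonal $R$, a vector $a$ and a number $c>0$ such that $x=Ry+a$ and the second identity in \eqref{congruent} holds.

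For $d=1$, the Cayley--Hamilton theorem shows that $D_n^f(x)\neq0$ exactly when the arc through $x$ does not lie in a hyperplane. The first identity in \eqref{congruent} follows from the second by uniqueness of solutions. So every good field satisfies the conclusion of Theorem \ref{main1}. Every very general field is good: we have proved the congruence, and the eigenvalues at a real zero are linearly independent over $\Q$, so none is zero or purely imaginary.

By the Tarski--Seidenberg theorem \cite{BCR}, goodness is decided by the signs of finitely many nonzero polynomials on $\V$ with rational coefficients. Let $\Delta$ be their product. On $\{\Delta\neq0\}$ goodness is locally constant and holds on a dense subset. Hence it holds throughout. \qed

\subsection{Proof of Theorem \ref{main2}}

(1) If $\Delta(f)\neq0$, the equilibria of $f$ are hyperbolic. Such an equilibrium is asymptotically stable exactly when all its eigenvalues have negative real part. So the pairs $(f,\gamma(0))$ allowed in Theorem \ref{main1} for which $f$ has exactly $m$ asymptotically stable equilibria form a semialgebraic set. Let $\Sigma_m$ be its image under $(U_0,\dots,U_N)$, which is again semialgebraic. Congruence preserves the number of asymptotically stable equilibria. By Theorem \ref{main1}, the sets $\Sigma_m$ are therefore disjoint, and (1) follows.

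(2) The group of isometries and positive rescalings of time has dimension $n(n+1)/2+1$. It acts on $\mathcal U$ and preserves every $U_j$. The action is free where $D_n\neq0$. Indeed, an element fixing $(f,x)$ has $c=1$, and then $R$ fixes the basis $(\partial_f^jf)(x)$, $0\leq j<n$. These orbits thus have codimension
\[
\dim\V+n-\frac{n(n+1)}2-1=N_0 .
\]
So $dU_0,\dots,dU_{N_0}$ are linearly dependent.

Since $n\geq2$, the polynomial $D_1=\sum_jf_j(x)^2$ is not a square, as one sees at $x=0$. Hence $\mathcal R$ is a domain. Taking norms to $\R(f,x)$ shows that a nonzero element of $\mathcal R$ vanishes only on a null set. By the Jacobian criterion, $U_0,\dots,U_{N_0}$ are algebraically dependent over $\R$.

Let $k\leq N_0$ be least such that there is a nontrivial relation $Q(U_0,\dots,U_k)=0$. Choose $Q$ of least degree in the last variable, and let $Q'$ be its derivative in that variable. Then $Q'(U_0,\dots,U_k)\neq0$ in $\mathcal R$. For almost every $(f,\gamma(0))$, this element and $\Delta D_n$ are both nonzero.

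Suppose that $J_{N_0}(\eta)=J_{N_0}(\gamma)$ for such a pair. The functions $\kappa_i^2$ of both arcs solve $Q(U,U',\dots,U^{(k)})=0$. They have the same derivatives up to order $k$ at $s=0$, and $Q'\neq0$ there. By the implicit function theorem and uniqueness for differential equations, they coincide. Theorem \ref{main1} gives congruence.

On the other hand, near almost every point the analytic map $(U_0,\dots,U_{N_0-2})$ has constant rank at most $N_0-1$. Its fibre through that point has larger dimension than the orbit, so it contains a pair that is not congruent to the given one. \qed

\section{Examples}\label{examples}

\subsection{Example 1}\label{ex1}

Let $A$ be an invertible $3\times3$ matrix with real eigenvalues $\lambda_1>\lambda_2>\lambda_3$. By \cite[Section 3]{Wang3}, $\tau(t)\to0$ for almost every initial value whenever $\lambda_3<\lambda_1+\lambda_2$. This holds near the stable matrix $\operatorname{diag}(-1,-2,-5)$ and near the unstable matrix $\operatorname{diag}(1,-2,-3)$. So the limit of the torsion cannot separate these two open sets.

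Here $N_0=8$. For almost every matrix and initial value, the nine numbers $d^j\tau^2/ds^j$, $0\leq j\leq8$, at one point determine $A$ up to orthogonal similarity and a positive factor. In particular they decide stability.

\subsection{Example 2}

A quadratic field on $\R^3$ has $30$ coefficients. Start from any such field with rational coefficients, for instance the Lorenz field with parameters $10$, $28$ and $8/3$. Add $\varepsilon\,\e^{\sqrt{p_j}}$ to its $j$th coefficient, where $p_j$ is the $j$th prime and $\varepsilon\neq0$ is rational. By the Lindemann--Weierstrass theorem the resulting field $f$ is very general, so $\Delta(f)\neq0$. Thus the torsion of any one arc determines $f$, up to congruence, among all quadratic fields on $\R^3$. The same is true of the first curvature.

\subsection{Example 3}

The exceptional set cannot be omitted. Consider
\[
f(x)=(-x_1,\,-2x_2,\,-3x_3),\qquad g(y)=(y_1-1,\;2y_2-2y_1,\;3y_3-3y_2).
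\]
Both fields are tangent to the curve $(z,z^2,z^3)$. They induce on it the equations $\dot z=-z$ and $\dot z=z-1$, so they traverse the piece $0<z<1$ in the same direction. All curvatures of the two arcs agree. Yet the equilibrium of $f$ is asymptotically stable, while that of $g$ has eigenvalues $1,2,3$.

\section{Conclusion and Future Work}\label{conclusion}

For polynomial systems of given dimension and degree, outside a proper algebraic set, one curvature of a short arc determines the system up to congruence, provided in the linear case that the arc does not lie in a hyperplane. The sufficient conditions of \cite{Wang3} for linear systems are thereby complemented by a finite criterion which, for generic linear and nonlinear systems, is both necessary and sufficient.

We have not computed $\Delta$, $N$ or the sets $\Sigma_m$. In particular, we do not know whether a given special field, such as the unperturbed Lorenz field, is determined by its torsion. It also remains to find the effect of measurement errors, and to decide what survives when the competing field $g$ has larger degree or dimension.

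\end{document}
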